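# A Short Proof of Range-Error Convergence for Three-Dimensional Guidance with Impact Time and Field-of-View Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem for the three-dimensional impact-time guidance law of Samrat, Singh and Kumar. The law steers a constant-speed interceptor with an ideal autopilot toward a stationary target. The theorem states that, for as long as the closed loop is defined, the heading errors vanish after one explicit time and the range error lies within a given tolerance after another. The original argument combines several Lyapunov functions, a positivity lemma quoted from planar work, and a division of the flight into three regimes. We replace these by one inequality for a rescaled range error and obtain the same bound with the same constants. If the initial range error exceeds an explicit threshold, the rescaling also shows that the error equations have a solution for all time, along which the range error stays positive and tends to zero.

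**Keywords:** Impact time, Three-dimensional engagement, Field-of-view constraints, Convergence time.

## 1 Introduction

A vehicle flying at constant speed can postpone its arrival only by lengthening its path. A seeker with a bounded field of view (FOV) limits the detour, since the velocity must stay within a cone around the line of sight (LOS). A guidance law for this problem therefore needs a guarantee that the excess flight time is used up early enough.

Jeon, Lee and Tahk [3] controlled the impact time by adding feedback on a time-to-go error to proportional navigation. He et al. [4] used biased proportional navigation in three dimensions under an FOV limit, while Wang et al. [5] tracked a desired look angle without estimating the time-to-go. For planar engagements, Kim and Kim [2] expressed the timing error as a range error and regulated it through a virtual lead angle.

Samrat, Singh and Kumar [1] carried the design of [2] to three dimensions, with the two heading angles as virtual inputs. Their main result is a bound on the convergence time of the range error [1, Theorem 4]. It rests on finite-time convergence of the heading errors [1, Theorem 2] and asymptotic convergence of the range error [1, Theorem 3]. Those two theorems are proved with three quadratic Lyapunov functions, and positivity of the range error is quoted from [2]. The bound is then assembled from three time intervals, in an ordering taken to be the worst case. We know of no other proof of this three-dimensional result.

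The law and the bound are due to [1]. The range error, the sigmoid and the positivity condition go back to [2], on which we rely only through the account in [1]. Our tool, integrating the reciprocal of a decay rate, is classical [6, 7], and [1] already evaluates this integral in its last regime. The simplification comes from using the integral as a coordinate for the whole flight. The contributions are as follows.

- Theorems 2–4 of [1] are proved together, with unchanged constants, for as long as the closed loop is defined. No stability theorem or division into regimes is used.
- Positivity of the range error is proved directly, for initial range errors above an explicit threshold. An example shows that some such condition is necessary.
- The same argument bounds the convergence time for the other law and the other virtual inputs of [1], again along solutions on which the commands are defined.

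Section 2 fixes the model. Section 3.1 contains the theorem and its entire proof, and the rest of Section 3 draws consequences. Section 4 evaluates the bound on an example, and Section 5 concludes.

## 2 Problem Formulation

Let $r$ be the range to a stationary target, and let $\theta,\psi$ be the elevation and azimuth of the LOS. The heading angles $\theta_m,\psi_m$ give the direction of the interceptor's velocity in the LOS frame.

**Assumption 1.** As in the analysis of [1], the speed $V>0$ is constant, and the lateral accelerations $a_y,a_z$ follow their commands without lag or saturation.

The kinematics are

$$
\begin{aligned}
&\dot r=-V\cos\theta_m\cos\psi_m,\qquad
\dot\theta=-\frac{V\sin\theta_m}{r},\qquad
\dot\psi=-\frac{V\cos\theta_m\sin\psi_m}{r\cos\theta},\\
&\dot\theta_m=\frac{a_z}{V}-g_3,\qquad
\dot\psi_m=\frac{a_y}{V\cos\theta_m}-g_4,
\end{aligned}\tag{1}
$$

where

$$
\begin{aligned}
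g_3&=\dot\psi\sin\theta\sin\psi_m+\dot\theta\cos\psi_m,\\
g_4&=\dot\psi\cos\theta-\dot\psi\tan\theta_m\cos\psi_m\sin\theta+\dot\theta\tan\theta_m\sin\psi_m .
\end{aligned}
$$

The effective lead angle $\sigma\in[0,\pi]$ satisfies $\cos\sigma=\cos\theta_m\cos\psi_m$. The FOV constraint is $\sigma\le\sigma_{\max}<\pi/2$.

**Definition 1.** For a desired impact time $t_f$, the range error is $e_1=V(t_f-t)-r$.

Whatever the commands may be, (1) gives

$$
\dot e_1=-V(1-\cos\sigma)\in[-2V,0].\tag{2}
$$

A *solution* is a locally absolutely continuous trajectory, starting at $t=0$, that remains where the model and the commands are defined and satisfies the equations almost everywhere. At zero, the sign function may take any value in $[-1,1]$, so sliding motions are included.

**Problem 1.** For the guidance law of [1] and a tolerance $\eta$, bound the time after which $|e_1|\le\eta$.

## 3 Main Results

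Fix $\phi>0$. For $x\ge0$, the sigmoid of [1, 2] is

$$
s(x)=\begin{cases}\dfrac{x(3\phi^2-x^2)}{2\phi^3},&0\le x\le\phi,\\[1mm] 1,&x\ge\phi.\end{cases}
$$

It is $C^1$, and $0<s(x)\le1$ for $x>0$. We measure the range error in the coordinate

$$
G(x)=\int_\phi^x\frac{du}{s(u)},\qquad x>0 .
$$

This function is strictly increasing, and

$$
G(x)\le x-\phi\quad(x>0),\qquad\qquad
G(x)=\frac{\phi}{3}\log\frac{2x^2}{3\phi^2-x^2}\quad(0<x\le\phi).\tag{3}
$$

The inequality holds because $1/s\ge1$, with equality beyond $\phi$. In the formula, both sides vanish at $\phi$ and have derivative $2\phi^3/[x(3\phi^2-x^2)]$.

### 3.1 Guidance Strategy using Heading Angles

Given virtual inputs $\theta_{m_d},\psi_{m_d}$, put $e_3=\theta_m-\theta_{m_d}$ and $e_4=\psi_m-\psi_{m_d}$. The commands of [1] are

$$
\begin{aligned}
a_z&=V\,[\,g_3+\dot\theta_{m_d}-k_3\operatorname{sign}e_3\,],\\
a_y&=V\cos\theta_m\,[\,g_4+\dot\psi_{m_d}-k_4\operatorname{sign}e_4\,],
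\end{aligned}\tag{4}
$$

with $k_3,k_4>0$. The virtual inputs chosen there are

$$
\theta_{m_d}=\psi_{m_d}=\alpha(e_1),\qquad
\alpha(x)=\tfrac12\arccos\bigl(1-2k_1s(x)\bigr)=\arcsin\sqrt{k_1s(x)},\tag{5}
$$

with $0<k_1<1$. They are defined only for $e_1\ge0$. Substituting (4) and (5) into (1) and (2) gives the *error system*

$$
\dot e_j=-k_j\operatorname{sign}e_j\qquad(j=3,4),\tag{6}
$$

$$
\dot e_1=-V\bigl[1-\cos(\alpha(e_1)+e_3)\cos(\alpha(e_1)+e_4)\bigr].\tag{7}
$$

Equation (6) holds for any $C^1$ virtual inputs. The errors of every closed-loop solution solve (6)–(7). A flight lasts only a finite time, so statements about $t\to\infty$, here as in [1], refer to the error equations.

**Theorem 1** (Theorems 2–4 of [1]). *Put*

$$
T=\max\left\{\frac{|e_3(0)|}{k_3},\frac{|e_4(0)|}{k_4}\right\}.
$$

*Every solution has the following properties on its interval of existence.*

*(i) Under (4), with any $C^1$ virtual inputs, $e_3(t)=e_4(t)=0$ for $t\ge T$.*

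*(ii) Under (4)–(5), and more generally for the error system, $0\le e_1(t)\le\eta$ whenever $0<\eta<\phi$ and*

$$
t\ \ge\ t^*:=T+\frac{Vt_f-r(0)-\phi}{k_1V}+\frac{\phi}{3k_1V}\log\frac{3\phi^2-\eta^2}{2\eta^2}.\tag{8}
$$

*(iii) If $e_1(0)>2VT$, the error system has a unique solution on $[0,\infty)$. Along it, $e_1>0$ and $e_1\to0$.*

*Proof.* (i) By (6), $|e_j|$ falls at rate $k_j$ on every interval where it is positive. It therefore reaches zero at time $|e_j(0)|/k_j$ and cannot leave zero.

(ii) For $t\ge T$, part (i) gives $1-\cos\sigma=\sin^2\alpha(e_1)=k_1s(e_1)$. Hence, while $e_1>0$,

$$
\frac{d}{dt}G(e_1)=-V\,\frac{1-\cos\sigma}{s(e_1)}\quad
\begin{cases}\le0&\text{always},\\ =-k_1V&\text{for }t\ge T.\end{cases}\tag{9}
$$

Suppose that $e_1(t)>\eta$. By (2), $e_1>\eta$ on all of $[0,t]$. Integrating (9) and using (3), we obtain

$$
G(\eta)<G(e_1(t))\le G(e_1(0))-k_1V(t-T)\le e_1(0)-\phi-k_1V(t-T).\tag{10}
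$$

Since $e_1(0)=Vt_f-r(0)$ and $G(\eta)$ is given by (3), this says that $t<t^*$. The lower bound $e_1\ge0$ holds wherever (5) is defined.

(iii) By the proof of (i), $e_3$ and $e_4$ are known continuous functions of time. Thus (7) is a scalar equation whose right side is bounded, continuous in $t$, and $C^1$ in $e_1>0$. Its solution is unique and continues unless $e_1$ reaches zero. This cannot happen on $[0,T]$, because $\dot e_1\ge-2V$. It cannot happen later, because $G(e_1)$ is then affine in $t$ by (9), whereas $G(0^+)=-\infty$. Finally, (9) gives $G(e_1)\to-\infty$, so $e_1\to0$. ∎

**Remark 1.** Parts (i) and (ii) are Theorems 2 and 4 of [1]. Theorem 3 of [1] is part (iii), restarted at the instant when the heading errors vanish, so that $T=0$. The remaining case $e_1=0$ is then an equilibrium.

The bound (8) is attained. If $T=0$ and $e_1(0)\ge\phi$, the last two inequalities in (10) are equalities, and the error system has $e_1(t^*)=\eta$.

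**Remark 2.** Part (iii) needs some condition on $e_1(0)$. Take $k_3=k_4=k$ and $e_3(0)=e_4(0)=\delta>0$, with $\alpha(e_1(0))+\delta<\pi/2$. Then $\dot e_1\le-V\sin^2(\delta-kt)$ for $t\le T$. If

$$
0<e_1(0)<\frac Vk\int_0^\delta\sin^2u\,du,
$$

then $e_1$ reaches zero before $T$ with negative slope, and the solution cannot be continued.

Lemma 2 of [1] assumes $|e_1(0)-\eta|>2VT$. The branch used there, $e_1(0)-\eta>2VT$, implies our condition. For small $\delta$, the example shows that the other branch is insufficient.

### 3.2 Guidance Strategy using Effective Lead Angle

The other law of [1] tracks $\sigma_d=f(e_1):=\arccos(1-k_1s(e_1))$. With $e_2=\sigma-\sigma_d$ and $k_2>0$, its commands are

$$
a_y=\frac{V\sin\sigma}{\sin\psi_m}\bigl(\dot\sigma_d-k_2\operatorname{sign}e_2\bigr),\qquad
a_z=-\frac{V^2\sin^2\sigma}{r\sin\theta_m\cos\psi_m}.\tag{11}
$$

**Corollary 1.** *Let $0<k_1<2$ and $T=|e_2(0)|/k_2$. Along any solution under (11), $e_2=0$ for $t\ge T$, and the conclusion of Theorem 1(ii) holds with this $T$.*

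*Proof.* Differentiating $\cos\sigma=\cos\theta_m\cos\psi_m$ along (1) gives

$$
\dot\sigma\sin\sigma=\frac{V\sin^2\sigma}{r}+\frac{a_y\sin\psi_m+a_z\sin\theta_m\cos\psi_m}{V}.
$$

Where (11) is defined, $\sin\psi_m\ne0$, and so $\sin\sigma\neq0$. Substitution yields $\dot e_2=-k_2\operatorname{sign}e_2$. As in part (i), $e_2=0$ for $t\ge T$, which means $1-\cos\sigma=k_1s(e_1)$. Hence (9) and (10) apply unchanged. ∎

### 3.3 Analysis of the Guidance Law

We now return to the law (4)–(5).

#### 3.3.1 Lead Angle Analysis

The first assertion below is the FOV guarantee proved in [1]. The second extends it to the initial transient.

**Proposition 1.** *Let $0<k_1\le1-\cos\sigma_{\max}$. Along every solution, $\sigma\le\sigma_{\max}$ for $t\ge T$. This holds from launch if, in addition,*

$$
k_3=k_4,\qquad e_1(0)\ge\phi+2VT,\qquad \sigma(0)\le\sigma_{\max},\qquad |\theta_m(0)|,\,|\psi_m(0)|<\pi/2 .
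$$

*Proof.* For $t\ge T$, we have $\cos\sigma=1-k_1s(e_1)\ge\cos\sigma_{\max}$.

Under the additional conditions, $e_1\ge\phi$ on $[0,T]$, so both virtual inputs equal $\alpha_0=\arcsin\sqrt{k_1}$ there. Each heading angle moves toward $\alpha_0$ at speed $k_3$ and then rests, so it remains in $(-\pi/2,\pi/2)$.

If $\sigma>\sigma_{\max}$, then $\cos\theta_m\cos\psi_m<\cos^2\alpha_0$. The larger of $|\theta_m|$ and $|\psi_m|$ therefore exceeds $\alpha_0$ and is decreasing at rate $k_3$. At almost every such time,

$$
\frac{d}{dt}\log\cos\sigma=-\dot\theta_m\tan\theta_m-\dot\psi_m\tan\psi_m\ \ge\ k_3\bigl||\tan\theta_m|-|\tan\psi_m|\bigr|\ \ge0 .
$$

Thus $\sigma$ cannot increase while above $\sigma_{\max}$, and so it never exceeds $\sigma_{\max}$. ∎

**Remark 3.** With unequal gains, the transient can violate the constraint. Take $\sigma_{\max}=60^\circ$, $k_1=0.499$, $k_3=10k_4$, $(\theta_m(0),\psi_m(0))=(0^\circ,59^\circ)$ and $e_1(0)\ge\phi+2VT$. When $\theta_m$ reaches $\alpha_0\approx44.9^\circ$, we have $\psi_m\approx54.5^\circ$, so $\cos\sigma\approx0.41<\cos\sigma_{\max}$.

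#### 3.3.2 Achievable Impact Time

The conditions $e_1(0)>2VT$ and $t^*<t_f$ rearrange to

$$
\frac{r(0)}{V}+2T<t_f<\frac{k_1}{1-k_1}\left[\frac{r(0)+\phi}{k_1V}-T-\frac{\phi}{3k_1V}\log\frac{3\phi^2-\eta^2}{2\eta^2}\right].\tag{12}
$$

In this range, Theorem 1 gives $0<e_1(t_f)\le\eta$ for the error system. Convergence to the tolerance before $t_f$ is the criterion by which [1] calls an impact time achievable. The upper limit in (12) is the one derived there, and the lower limit is smaller by $\eta/V$.

**Remark 4.** Arrival exactly at $t_f$ would require $e_1(t_f)=0$, whereas $e_1$ stays positive. Statements in [1] about interception at the desired time must therefore be read up to a tolerance, and we claim no more. Also, neither [1] nor Theorem 1 prevents the LOS from becoming vertical, where (1) is singular. That must be checked separately, as in Section 4.

### 3.4 Choice of Virtual Inputs

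Table 1 of [1] lists three alternatives to (5), built from $f=f(e_1)$ with $0<k_1<2$. For $t\ge T$, they give the following values, where $s=s(e_1)$.

| Case | $(\theta_{m_d},\psi_{m_d})$ | $1-\cos\sigma$ | $\kappa$ |
|---|---|---|---|
| (a) | $(0,f)$ | $k_1s$ | $k_1$ |
| (b) | $(f/2,f/2)$ | $k_1s/2$ | $k_1/2$ |
| (c) | $(f,f)$ | $k_1s(2-k_1s)$ | $k_1(2-k_1)$ |

In each case $1-\cos\sigma\ge\kappa s$, so the derivative in (9) is at most $-\kappa V$ for $t\ge T$. This is all that (10) needs. Theorem 1(ii) therefore holds with $\kappa$ in place of $k_1$ in (8). In particular, Case (c), which [1] leaves to numerical integration, has a closed-form bound.

## 4 Performance Study

We evaluate the bound for the nominal data of [1], under Assumption 1. No simulation is involved. The data are

- $V=250$ m/s, $r(0)=10\sqrt2$ km and $t_f=70$ s;
- $\theta(0)=0$, $(\theta_m(0),\psi_m(0))=(-30^\circ,30^\circ)$ and $\sigma_{\max}=60^\circ$;
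- $\phi=500$ m, $k_1=0.499$ and $k_3=k_4=1$ rad/s.

Then $T\approx1.31$ s and $e_1(0)\approx3358$ m, which exceeds $\phi+2VT\approx1154$ m. Hence Theorem 1(iii) and both parts of Proposition 1 apply. For $\eta=1$ m, (8) gives

$$
t^*\approx1.31+22.91+17.15<41.4\ \text{s}.
$$

The model remains regular up to this time. Both heading angles stay below $45^\circ$ in modulus, so $r$ decreases. Moreover,

$$
r(t^*)\ge V(t_f-t^*)-\eta>r(0)/2 .
$$

By (1), $|d\theta/d\log r|=|\tan\theta_m|/\cos\psi_m<\sqrt2$. Therefore $|\theta|<\sqrt2\log2<\pi/2$ on $[0,t^*]$. The closed-loop solution thus exists on this interval, respects the FOV limit throughout, and has a range error of at most one metre at its end.

## 5 Conclusion

In the coordinate $G$, the range error never increases, and it decreases at a constant rate once the heading errors have vanished. Integrating this statement gives the convergence-time bound of [1] along every solution, wherever the error lies relative to the sigmoid's boundary layer. When $e_1(0)>2VT$, it also gives positivity and asymptotic convergence for the error system. Autopilot lag and acceleration limits destroy the exact relation (6) and are not covered by this argument.
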